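\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{coroll}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\st}{\text{s.t.}}

\begin{document}

\title[A short proof of a mixed-integer bound]{A short proof of a mixed-integer bound for robust optimization problems with mixed-integer adjustments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kronqvist, Li and Rolfes bound weakly connected adjustable robust problems with mixed-integer adjustments from above by a single-level mixed-integer program (MIP). We prove their theorem with three elementary inequalities. The auxiliary variables of the MIP combine into one nonnegative and one nonpositive slack vector, and the objective pays for both at the least favorable dual prices. The proof needs no McCormick relaxation, no second dualization and no intermediate theorem for continuous adjustments. We also show that the MIP is exact if the bounds on the dual variables coincide, and that a minimax equality asserted within the original proof fails in general.
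\end{abstract}

\maketitle

\section{Introduction}

Many decisions under uncertainty are taken in two steps: a plan is fixed before the data are known and is corrected once they have been observed. Adjustable robust optimization (ARO), which goes back to \cite{BGGN04}, asks for the plan whose total cost is smallest in the worst case. The resulting trilevel problems can be solved by decomposition, see e.g. \cite{ZZ13}. They can also be approximated by restricting the corrections, for instance to affine functions of the data \cite{BGGN04} or to finitely many candidates \cite{HKW15}.

Kronqvist, Li and Rolfes \cite{KLR23} consider mixed-integer corrections whose constraints depend on the plan and on the data only through the right-hand side. Their main result, Theorem~2 in \cite{KLR23}, states that an explicit single-level MIP bounds such an ARO from above, given bounds on the data and on certain dual variables. Its proof first establishes a theorem for fixed binary variables. There, the dual of the third level is merged with the adversary into a bilinear program. This program is lifted, relaxed by the envelopes of McCormick \cite{McC76}, brought into standard form and dualized again. A second step collects the resulting programs over all binary assignments and applies the max-min inequality.

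For continuous adjustments, such linearizations are known to be closely related to affine decision rules. The work nearest to ours is by Ardestani-Jaafari and Delage \cite{AD21}, who relate linearized adversarial problems to affine rules, and bounds on dual variables to penalized constraint violations. We also refer to \cite{BdR16} for the correspondence between primal and dual affine rules, and to \cite{ZMM22} for an equivalence between reformulation-linearization and linear decision rules. The idea of reading the multipliers of a linearization as an affine rule for slack variables comes from this line of research.

Our contribution is to show that the theorem of \cite{KLR23} requires neither the linearized problem nor any of these equivalences. We write down two slack vectors explicitly in terms of a feasible point of the MIP. The bound then follows from the usual one-line computation behind weak duality. No external result enters the proof, and the binary variables need no separate treatment because the feasible point already supplies them.

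Section~\ref{Sec:main} contains the setting, the theorem and its complete proof. The later sections are not needed for that proof. Section~\ref{Sec:application} treats exactness and the power system model of \cite{KLR23}, and Section~\ref{Sec:examples} gives three small examples that delimit the statement. All numbered references to \cite{KLR23}, and all comments on it, concern the arXiv version.

\section{A direct approach to the MIP bound}\label{Sec:main}

Let $x\in\Xcal$ be the first-level decision, with cost $G(x)\in\R$. The second-level variable $h$ ranges over a polytope
$$\Omega=\{h\in\R^I:\ A_\Omega^\top h+B_\Omega^\top\eta=b_\Omega \text{ for some }\eta\geq0\},\qquad b_\Omega\in\R^k.$$
With $d(x,h)\coloneqq B_xx+B_hh+b_0\in\R^J$, the third-level decision $y$ is taken from
$$\Ycal(x,h)=\{y\in\R^n\times\{0,1\}^l:\ A'y\geq b',\ By\geq d(x,h)\}.$$
The problem of interest, called \emph{weakly connected} in \cite{KLR23}, is
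\begin{equation}\label{Prob:ARO}
\opt\coloneqq\min_{x\in\Xcal}\Big(G(x)+\max_{h\in\Omega}\ \min_{y\in\Ycal(x,h)}c^\top y\Big).
\end{equation}
Inequalities between vectors or matrices are meant entrywise. Optimal values are understood as infima and suprema in $\R\cup\{\pm\infty\}$.

For $z\in\{0,1\}^l$, let $Ay\geq b(z)$ consist of $A'y\geq b'$ and the $2l$ inequalities that fix the binary part of $y$ to $z$. The matrix $A$ does not depend on $z$. With this fixing, the third level is the linear program
\begin{equation}\label{Prob:primal}
\min\{c^\top y:\ Ay\geq b(z),\ By\geq d(x,h)\},
\end{equation}
whose dual is
\begin{equation}\label{Prob:dual}
\max\{b(z)^\top\alpha+d(x,h)^\top\beta:\ A^\top\alpha+B^\top\beta=c,\ \alpha,\beta\geq0\}.
\end{equation}
Given $h^-,h^+\in\R^I$ and $\beta^-,\beta^+\in\R^J$, we set $\Omega'\coloneqq\{h\in\Omega: h^-\leq h\leq h^+\}$ and write $D(x,h,z)$ for the value of \eqref{Prob:dual} under the additional constraint $\beta^-\leq\beta\leq\beta^+$. The hypothesis of the theorem is Assumption~1 of \cite{KLR23}, which we express as a formula.

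\begin{assumption}\label{Ass:bounds}
Imposing the bounds on $h$ in $\Omega$ and on $\beta$ in \eqref{Prob:dual} preserves the value of the trilevel problem, that is,
\begin{equation}\label{Eq:assumption}
\opt=\min_{x\in\Xcal}\Big(G(x)+\max_{h\in\Omega'}\ \min_{z\in\{0,1\}^l}D(x,h,z)\Big).
\end{equation}
\end{assumption}

The MIP in \cite{KLR23} is derived after translating $h$ so that $h^-=0$. We only require $h^-\geq0$. To state the MIP compactly, we write $u^\pm$ for the variables $u_\beta^\pm$ of \cite{KLR23} and collect its variables $(u_{\mathrm{env}})^r_{ij}$ in matrices $U^r$, with rows indexed by $j\in J$ and columns by $i\in I$.

\begin{theorem}[{\cite[Theorem~2]{KLR23}}]\label{Thm:main}
Let Assumption~\ref{Ass:bounds} hold with $h^-\geq0$. Then $\opt$ is at most the value of the MIP
\begin{subequations}\label{Prob:MIP}
\begin{align}
\min\ & G(x)+c^\top y+b_\Omega^\top u_\Omega \notag\\
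& \quad+(\beta^+)^\top(u^+-U^2h^+-U^4h^-)+(\beta^-)^\top(u^--U^1h^--U^3h^+)\label{MIP:obj}\\
\st\ & A'y\geq b',\label{MIP:A}\\
& By+u^++u^--(U^1+U^4)h^--(U^2+U^3)h^+\geq B_xx+b_0,\label{MIP:B}\\
& U^1+U^2+U^3+U^4\geq B_h,\label{MIP:slope}\\
& A_\Omega u_\Omega\geq(U^2+U^4)^\top\beta^++(U^1+U^3)^\top\beta^-,\label{MIP:price}\\
& B_\Omega u_\Omega\geq0,\label{MIP:Omega}\\
& u^+,U^3,U^4\geq0,\qquad u^-,U^1,U^2\leq0,\label{MIP:signs}\\
& x\in\Xcal,\quad y\in\R^n\times\{0,1\}^l,\quad u^\pm\in\R^J,\quad u_\Omega\in\R^k,\quad U^1,\dots,U^4\in\R^{J\times I}.\label{MIP:domain}
\end{align}
\end{subequations}
More precisely, if a feasible point has objective value $F$ and $z$ is the binary part of its $y$, then
\begin{equation}\label{Eq:pointwise}
G(x)+D(x,h,z)\leq F\qquad\text{for every }h\in\Omega'.
\end{equation}
\end{theorem}

\begin{proof}
Fix a feasible point and $h\in\Omega'$, with its vector $\eta\geq0$. Define
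\begin{align*}
p&\coloneqq u^++U^2(h-h^+)+U^4(h-h^-),\\
q&\coloneqq u^-+U^1(h-h^-)+U^3(h-h^+).
\end{align*}
By \eqref{MIP:signs} and $h^-\leq h\leq h^+$, we have $p\geq0\geq q$. Multiplying \eqref{MIP:slope} by $h\geq0$ and adding \eqref{MIP:B} gives
\begin{equation}\label{Eq:cover}
d(x,h)\leq By+p+q.
\end{equation}
By \eqref{MIP:Omega}, we have $h^\top A_\Omega u_\Omega=b_\Omega^\top u_\Omega-\eta^\top B_\Omega u_\Omega\leq b_\Omega^\top u_\Omega$. Hence $b_\Omega^\top u_\Omega$ is at least the inner product of $h\geq0$ with the right-hand side of \eqref{MIP:price}. Inserting this into \eqref{MIP:obj} gives
\begin{equation}\label{Eq:pay}
c^\top y+(\beta^+)^\top p+(\beta^-)^\top q\leq F-G(x).
\end{equation}
Now let $(\alpha,\beta)$ be feasible for \eqref{Prob:dual} with $\beta^-\leq\beta\leq\beta^+$. From $Ay\geq b(z)$, \eqref{Eq:cover} and $p\geq0\geq q$ we obtain
\begin{equation}\label{Eq:chain}
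\begin{aligned}
b(z)^\top\alpha+d(x,h)^\top\beta
&\leq\alpha^\top Ay+\beta^\top(By+p+q)\\
&=c^\top y+\beta^\top p+\beta^\top q
\ \leq\ c^\top y+(\beta^+)^\top p+(\beta^-)^\top q.
\end{aligned}
\end{equation}
Together, \eqref{Eq:pay} and \eqref{Eq:chain} prove \eqref{Eq:pointwise}, and \eqref{Eq:assumption} then yields $\opt\leq F$.
\end{proof}

In words, the MIP commits to one adjustment $y$ for all scenarios. In scenario $h$ it meets the coupling constraints by buying the amount $p$ at the highest possible price $\beta^+$ and selling the amount $-q$ at the lowest possible price $\beta^-$. The true dual prices can only be more favorable.

\begin{remark}\label{Rem:statement}
Program \eqref{Prob:MIP} is Program~(8) of \cite{KLR23}, up to two points of notation. First, Constraint~(8c) there is printed with ``for every $i$'', whereas the dualization that produces it gives a sum over $i$, as in \eqref{MIP:B}. Section~\ref{Sec:sum} shows that the sum is necessary. Second, Constraint~(8b) there is written as $Ay\geq b$, and we have omitted the rows that fix the binary variables. Keeping these rows only shrinks the feasible set, so our proof covers that program as well. This gives Theorem~1 of \cite{KLR23}.
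\end{remark}

\begin{remark}\label{Rem:assumption}
Inequality \eqref{Eq:pointwise} was proved without \eqref{Eq:assumption}, so it also serves for other readings of Assumption~1 in \cite{KLR23}. Suppose that the bounds preserve the trilevel value separately for each fixed $z$. Then \eqref{Eq:pointwise} shows that $F$ is at least one of these values, and each of them is at least $\opt$. Suppose instead that $\Omega'=\Omega$ and that $D(x,h,z)$ always equals the value of \eqref{Prob:primal}. Then \eqref{Eq:pointwise} also certifies the computed plan: for every $h\in\Omega$ there is a $y_h\in\Ycal(x,h)$ with $G(x)+c^\top y_h\leq F$.
\end{remark}

\section{Application to exact reformulations and smart converters}\label{Sec:application}

Section~3 of \cite{KLR23} states that the MIP is exact when the two bounds on $\beta$ agree. The justification given there relies on a minimax equality that fails in general, see Section~\ref{Sec:minimax}. The criterion itself is correct: at a single price, we can choose slacks that make \eqref{Eq:cover} an equality at no extra cost. Unlike the proof of Theorem~\ref{Thm:main}, the following one uses LP duality, namely that a linear program and its dual have the same value if one of them is feasible, and that a finite value is attained.

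\begin{coroll}\label{Cor:exact}
In the setting of Theorem~\ref{Thm:main}, let $\Omega'=\Omega\neq\emptyset$ and let $\opt$ be finite. If $\beta^-=\beta^+\eqqcolon\bar\beta$, then the value of \eqref{Prob:MIP} equals $\opt$.
\end{coroll}

\begin{proof}
The constraints defining $D$ do not depend on $(x,h,z)$, and they are feasible because $\opt$ is finite. LP duality in the variable $\alpha$ therefore gives
$$D(x,h,z)=\bar\beta^\top d(x,h)+\min\{(c-B^\top\bar\beta)^\top y:\ Ay\geq b(z)\}.$$
Let $M\coloneqq\max_{h\in\Omega}\bar\beta^\top B_hh$. By \eqref{Eq:assumption}, $\opt$ is the infimum of
\begin{equation}\label{Eq:exact}
G(x)+c^\top y+\bar\beta^\top(B_xx+b_0-By)+M
\end{equation}
over $x\in\Xcal$ and $y\in\R^n\times\{0,1\}^l$ with $A'y\geq b'$. Given such a pair, set $U^2=U^3=0$ and split
$$B_h=U^4+U^1,\qquad d(x,h^-)-By=u^++u^-$$
into nonnegative and nonpositive parts. By LP duality for $M$, there is a $u_\Omega$ with $A_\Omega u_\Omega=B_h^\top\bar\beta$, $B_\Omega u_\Omega\geq0$ and $b_\Omega^\top u_\Omega=M$. The resulting point is feasible for \eqref{Prob:MIP}, with equality in \eqref{MIP:B}--\eqref{MIP:price}, and its objective value is \eqref{Eq:exact}. Thus the value of \eqref{Prob:MIP} is at most $\opt$. Theorem~\ref{Thm:main} gives the reverse inequality.
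\end{proof}

In the smart converter model of \cite{KLR23}, the vector $h$ lists the available renewable capacities, $I=J$, and $B_h$ is the negative identity matrix. The programs in Corollaries~1 and~2 of \cite{KLR23} are \eqref{Prob:MIP} with diagonal matrices $U^r$, with and without fixed binary variables. In this model $b'$ depends on $x$, which affects neither of our proofs. Hence both programs are upper bounds whenever the chosen bounds satisfy Assumption~\ref{Ass:bounds}. The matrices constructed for Corollary~\ref{Cor:exact} are diagonal in this case, so the exactness criterion also applies to the program with free binary variables.

\section{Examples}\label{Sec:examples}

In the following examples there is no first-level decision and $G=0$. All entries of $\beta^-$ are $0$ and all entries of $\beta^+$ are $1$. Variables of \eqref{Prob:MIP} that are not mentioned are set to zero.

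\subsection{The sum in the coupling constraint}\label{Sec:sum}
Let $\Omega=[0,1]^2$, where $A_\Omega$ and $B_\Omega$ are identity matrices, $b_\Omega=h^+=(1,1)^\top$ and $h^-=0$. The third level is $\min\{y: 0\leq y\leq2,\ y\geq h_1+h_2\}$. Then $\opt=2$, and Assumption~\ref{Ass:bounds} holds because $(\alpha,\beta)=(0,1)$ is always dual optimal. If \eqref{MIP:B} were imposed for each $i$ separately, the point $y=1$, $U^3=(1,1)$ would be feasible with objective value $1<\opt$.

\subsection{The normalization of the uncertainty}
Let $\Omega=\{-1\}$, where $A_\Omega=1$, $B_\Omega=0$ and $b_\Omega=h^-=h^+=-1$. The third level is $\min\{y:-1\leq y\leq0,\ y\geq h\}$. Then $\opt=-1$, and Assumption~\ref{Ass:bounds} holds as before. For every $s\geq0$, the point $y=0$, $U^3=1$, $u_\Omega=s$ is feasible with objective value $-s$. So the translation of $h$ has to be carried out before \eqref{Prob:MIP} is formed. Alternatively, one can impose \eqref{MIP:slope} and \eqref{MIP:price} as equations. The proof of Theorem~\ref{Thm:main} then works for $h$ of any sign, since $h\geq0$ was only used to multiply these two constraints.

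\subsection{The cost of fixing the binary variables}\label{Sec:minimax}
After establishing the upper bound, the proof of Theorem~2 in \cite{KLR23} further asserts that the maximum over $h$ and the minimum over $z$ commute, so that any gap would be due to the McCormick envelopes. This assertion is not part of the theorem's statement, and it is false.

Let $\Omega=[0,1]$, where $A_\Omega=B_\Omega=b_\Omega=h^+=1$ and $h^-=0$. With $y=(t,z)$, the third level is
$$\min\{t:\ 0\leq t\leq1,\ z\in\{0,1\},\ t+z\geq h,\ t-z\geq-h\}.$$
For fixed $z$, its value is $|h-z|$. There is an optimal dual solution with $\beta=(1,0)^\top$ if $z=0$, and one with $\beta=(0,1)^\top$ if $z=1$. Hence $D=|h-z|$ and Assumption~\ref{Ass:bounds} holds, but
$$\opt=\max_{h\in[0,1]}\ \min_{z\in\{0,1\}}|h-z|=\tfrac12\ <\ 1=\min_{z\in\{0,1\}}\ \max_{h\in[0,1]}|h-z|.$$
The value of \eqref{Prob:MIP} is at least $1$ by \eqref{Eq:pointwise}, and the point $t=1$, $z=0$, $U^3=(1,0)^\top$ attains it. Here the entire gap comes from choosing $z$ before $h$.

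\section{Conclusion}

The upper bound of Kronqvist, Li and Rolfes can be verified directly on each feasible point of their MIP, by grouping the auxiliary variables into two slack vectors of opposite signs. The argument uses no property of $\Xcal$ or $G$. The bound is exact when the dual prices are known exactly. In general it also includes the cost of committing to the binary adjustments in advance, which no tighter relaxation of the bilinear terms can remove.

\end{document}
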